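# Efficient Inference on Treatment Effects Under Bounded Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bound on the variance of treatment effects interpolates between constant effects and unrestricted heterogeneity. Existing optimality theory for such a bound assumes Gaussian errors. This paper derives the exact efficiency bound, among all procedures, when the outcome distribution is unknown and the bound applies to unit-level effects. For bounds of the order of the standard error, the result holds for every outcome distribution, in unconfoundedness and staggered adoption designs, with or without overlap. A randomization test that is valid in every finite sample attains it. In a two-arm experiment, the resulting interval is asymptotically shorter than the linear one unless outcomes are Gaussian. For a fixed bound in that design, the same formula is exact for every unimodal distribution with infinite variance, and an explicit larger critical value is optimal under finite variance.

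**Key words:** heterogeneous treatment effects, semiparametric efficiency, randomization inference, heavy tails

**JEL classification codes:** C12, C14, C21.

## 1 Introduction

Empirical studies often treat the effect of a program as constant because doing so buys precision. A constant effect can be estimated from the covariate cells with the best overlap, as the short regression does. It can also be estimated from the most informative part of the outcome distribution, as winsorized means, medians and rank statistics do. With heavy-tailed outcomes, the second gain can be arbitrarily large. Both gains come with bias if effects vary.

Kwon and Sun (2026) bound the variance of the effects by $C^2$ and determine how much of the first gain survives. Their ridge estimator, `regulaTE`, gives the shortest fixed-length confidence interval (CI) among linear estimators under homoskedastic Gaussian errors. This leaves open how precise inference can be when the outcome distribution is unknown and any procedure is allowed.

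This paper answers that question, with exact constants, for a bound on the variance of unit-level effects. To see the form of the answer, take an experiment with $n$ units, arm shares $\pi_0,\pi_1$, and untreated outcome $Y$. Define

$$
\Omega(c,\delta)=\inf_{\phi:\ \mathbb E\phi'(Y)=1}\left\{c\,\mathrm{sd}\big(\phi'(Y)\big)+\delta\,\frac{\mathrm{sd}\big(\phi(Y)\big)}{\sqrt{\pi_0\pi_1}}\right\}.\tag{1}
$$

A comparison of the means of $\phi(Y)$ weights each unit's effect by $\phi'(Y)$. With $c=C\sqrt n$, the first term is its worst-case bias and the second is its sampling noise. The choice $\phi(y)=y$ plays the role of the long regression, and the likelihood score plays the role of the short regression. There are three results.

1. Fisher's randomization test, widened by an explicit bias allowance, is valid for the average effect in every finite sample. It needs no condition on moments, support or overlap (Theorem 1).
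2. When $C$ is of order $n^{-1/2}$, a version of (1) is the exact efficiency bound for one-sided CIs, in general designs and for every outcome distribution. A data-driven version of the test attains it. Its two-sided form is asymptotically no longer than `regulaTE` and can be shorter by any factor (Theorem 2 and Corollary 1).
3. In a two-arm experiment with $C$ fixed, (1) remains exact for every unimodal distribution with infinite variance. Under finite variance it fails, because large effects on a few units can go unseen, and a different exact constant applies (Theorem 3).

**Related literature.** First, the bias-aware approach and the criteria used here come from Donoho (1994) and Armstrong and Kolesár (2018); see also Armstrong, Kolesár and Kwon (2023). Armstrong and Kolesár (2021) and Bonhomme and Weidner (2022) develop local versions for misspecified moment conditions and likelihoods. Here the neighborhood restricts an unobserved coupling of potential outcomes, and no regular reference model is assumed.

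Second, efficient estimation of a constant shift goes back to Stein (1956). Athey et al. (2023) develop it for heavy-tailed experiments, and Kim (2026) computes the local bias from wrongly pooling error distributions across arms. The shift model is the case $C=0$.

Third, (1) is a minimax problem in the tradition of Huber (1964). García Trillos, Jaffe and Sen (2025) study the expected squared gradient of an estimator, and Jaffe et al. (2026) characterize its trade-off with variance in parametric models. The trade-off in (1) corresponds to theirs for a location family. The contribution here is to show when it governs inference on treatment effects with an unknown, possibly singular, outcome distribution.

Finally, randomization tests have been extended beyond sharp nulls asymptotically (Wu and Ding, 2021), to quantiles of effects (Caughey et al., 2023), and to the weak null in particular settings (Sudijono et al., 2026). Romano and Wolf (2000) combine finite-sample validity with efficiency for a bounded mean, and Catoni (2012) truncates at scale $\sqrt n$ under a bound on the outcome variance. Neither restriction on outcomes is imposed here.

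Section 2 gives the model. Section 3 constructs the intervals and derives the efficiency bound. Section 4 treats a fixed bound, and Section 5 concludes. Proofs are in the Appendix.

## 2 Setup

Units belong to finitely many arms $a$, and arms are grouped into strata. Arm $a$ has a fixed number $n_a\ge1$ of units, and $n=\sum_an_a$. Unit $i$ in arm $a$ has an untreated outcome $Y_i(0)\in\mathbb R^d$ and effects $\tau_i\in\mathbb R^{k_a}$. The researcher observes

$$
Y_i=Y_i(0)+D_a\tau_i ,
$$

where $D_a$ is a known matrix. The pairs $(Y_i(0),\tau_i)$ are independent across units and identically distributed within arms.

The identifying assumption is that the *baseline law* $F_a$ of $Y_i(0)$ is the same for all arms of a stratum. Nothing else is assumed about $F=(F_a)$ or about the dependence between $\tau_i$ and $Y_i(0)$. For such a model $P$, the target is

$$
\beta(P)=\sum_{a,l}\omega_{al}\,\mathbb E_a\tau_{l},
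$$

with known weights $\omega_{al}>0$ that sum to one.

**Assumption 1.** (i) Each stratum has a reference arm $o$ such that, for every arm $a$ of the stratum, $D_o=D_aG_a$ for some matrix $G_a$. (ii) Some stratum has arms $a_1,a_0$ with $\nu^\top D_{a_1}\mathbf 1=1$ and $\nu^\top D_{a_0}\mathbf 1=0$ for some $\nu\in\mathbb R^d$.

Part (ii) ensures that a constant effect is identified. In asymptotic statements, the arms, matrices and weights are fixed and $n_a/n\to\pi_a>0$.

### 2.1 Staggered adoption design

There is one stratum, the arms are adoption cohorts, and $Y_i$ is the vector of first differences of unit $i$'s outcomes. The vector $\tau_i$ lists its effects in treated periods, and $D_a$ takes first differences of the effect path. The identifying assumption is parallel trends in distribution. Weights proportional to cohort sizes give the average effect on the treated.

The last cohort to adopt, or the never-treated group, is a reference arm. Part (ii) holds when there are at least two cohorts and one adopts after the first period. All units may eventually be treated.

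### 2.2 Unconfoundedness design

The strata are covariate cells, $d=1$, and the weights are cell shares. A cell with overlap has a treated arm with $D_a=1$ and a control arm with $k_a=0$. A cell without overlap has a single arm with $k_a=1$, where $D_a=1$ if it is treated and $D_a=0$ otherwise. The *two-arm design* is a single cell with overlap.

### 2.3 Bounding heterogeneity

Define

$$
H(P)^2=\sum_{a,l}\omega_{al}\,\mathbb E_a\big(\tau_l-\beta(P)\big)^2,\qquad \mathcal P_C=\{P:H(P)\le C\}.
$$

When effects vary only across cells, as in the Gaussian benchmark of Kwon and Sun (2026), $H^2$ is their variance of conditional average effects (VCATE). In general $H^2$ also counts variation within cells, so differences in shape between treated and control distributions use up part of the bound. Some restriction of this kind is necessary for finite-sample inference. In the two-arm design VCATE is always zero, and without a further restriction no informative CI exists (Bahadur and Savage, 1956).

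Rank invariance is not assumed. In the two-arm design it suffices that the *quantile* treatment effects have variance at most $C^2$, because the comonotone coupling gives the same data and the same $\beta$.

Fix $\alpha<1/2$. A confidence set is *valid* if it covers $\beta(P)$ with probability at least $1-\alpha$ for every $P\in\mathcal P_C$. A one-sided CI $[L,\infty)$ is judged by $Q_q(L,P)$, the $q$ quantile of the excess length $\beta(P)-L$, for a fixed $q\in(\alpha,1)$. Throughout, $N$ is standard normal with distribution function $\Phi$ and quantiles $z_p$, and $\delta=z_{1-\alpha}+z_q>0$.

## 3 Heterogeneity-aware randomization inference

### 3.1 Procedure

A *score* is a family $\psi=(\psi_a)$ of twice continuously differentiable functions on $\mathbb R^d$ that sum to zero within each stratum and have

$$
M_j=\max_a\sup_y\|\nabla^j\psi_a(y)\|<\infty,\qquad j=0,1,2.
$$

For a hypothesized value $b$, let $Z_i(b)=Y_i-bD_a\mathbf 1$ and

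$$
T(b)=\sum_a\frac1{n_a}\sum_{i\in a}\psi_a(Z_i(b)).
$$

To first order, this statistic weights effect $l$ of a unit with outcome $y$ by

$$
w_{al}(y)=\big(D_a^\top\nabla\psi_a(y)\big)_l\big/\omega_{al},
$$

relative to its target weight. Let $\hat\Gamma(b)$ and $\hat B(b)$ be the mean and standard deviation of the numbers $w_{al}(Z_i(b))$, weighted by $\omega_{al}/n_a$.

Let $T^*(b)$ be the statistic after the $Z_i(b)$ are permuted uniformly within strata, and let $q^*_p$ denote a $p$ quantile over permutations. Take $\ell(t)=t$ for one-sided inference and $\ell(t)=|t|$ for two-sided inference. For $0<\eta<\alpha/3$, let $\mathcal I(\psi,\alpha,\eta)$ be the set of $b$ with

$$
\ell(T(b))\le\sup_{|u|\le C\hat B(b)}q^*_{1-\alpha+3\eta}\big[\ell(T^*(b)+u)\big]+\mathrm{rem},\tag{2}
$$

where

$$
\mathrm{rem}=\frac{5AM_1C}{\eta\sqrt m}+A^2M_2C^2,\qquad \frac1m=\sum_a\frac1{n_a},\qquad A=\max_a\|D_a\,\mathrm{diag}(\omega_a)^{-1}\|.
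$$

**Theorem 1.** *For every score, all sample sizes and every $C\ge0$, the set $\mathcal I(\psi,\alpha,\eta)$ is valid.*

At $C=0$ this is Fisher's test of a constant effect, at level $\alpha-3\eta$. Increasing $C$ gives a sensitivity analysis for that test. The remainder is asymptotically negligible below, but its constants are conservative in small samples.

### 3.2 Choosing the score

For a family of functions $u=(u_{al})$, write $\langle u\rangle=\sum_{a,l}\omega_{al}\int u_{al}\,dF_a$. Define

$$
\Gamma(\psi)=\langle w\rangle,\qquad B(\psi)^2=\big\langle(w-\Gamma)^2\big\rangle,\qquad S(\psi)^2=\sum_a\frac{\mathrm{Var}_{F_a}(\psi_a)}{\pi_a}.
$$

Let $\chi(x,s)$ be the $1-\alpha$ quantile of $|x+sN|$, and set

$$
\Omega(c,\delta)=\inf_{\Gamma(\psi)=1}\{cB(\psi)+\delta S(\psi)\},\qquad \chi^*=\inf_{\Gamma(\psi)=1}\chi\big(cB(\psi),S(\psi)\big).\tag{3}
$$

Both are finite, because the score $\psi_{a_1}=-\psi_{a_0}=\arctan(\nu^\top y)$ has $\Gamma>0$. In the two-arm design, $\Omega$ is (1).

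Fix $c>0$ and $0\le c_0\le c$. Call a sequence $(P_n)$ *local* if its baseline laws converge weakly to $F$ and $H(P_n)\le c_0/\sqrt n$. Thus $c$ is the heterogeneity the researcher guards against, and $c_0$ is the heterogeneity at which performance is judged. Let $P_F$ have baseline laws $F$ and a constant effect $\beta_0$.

**Theorem 2.** *Let Assumption 1 hold, let $C=c/\sqrt n$, and let $F$ be arbitrary.*

*(a) Every sequence of valid one-sided CIs satisfies*

$$
\sup_{(P_n)\text{ local}}\ \liminf_n\sqrt n\,Q_q(L_n,P_n)\ge\Omega(c+c_0,\delta).
$$

*If $c_0=0$, this holds with $P_n=P_F$.*

*(b) The one-sided CI of Section 3.3 does not depend on $F$, is valid for every $n$, and along every local sequence satisfies*

$$
\limsup_n\sqrt n\,Q_q(\hat L_n,P_n)\le\Omega(c+c_0,\delta).
$$

*(c) The two-sided CI of Section 3.3 is valid for every $n$ and has length at most $(2\chi^*+o_p(1))/\sqrt n$ along every local sequence. Every valid confidence set has expected length at least $(2\kappa_\alpha\chi^*-o(1))/\sqrt n$ under $P_F$, where*

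$$
\kappa_\alpha=\mathbb E\min\{1,(z_{1-\alpha}-N)_+/z_{1-\alpha/2}\}.
$$

The baseline laws may have atoms, gaps, no density and no moments. The factor $\kappa_{0.05}\approx0.717$ is the one in the two-sided efficiency bound of Armstrong and Kolesár (2021).

In the two-arm design, as $c\downarrow0$ the bound tends to $\delta/\sqrt{\pi_0\pi_1I(F)}$, where $I(F)$ is Fisher information in Huber's variational form. This recovers the efficiency bound for a constant shift.

When the baseline laws have finite variances, let $\chi_{\rm lin}$ be the second infimum in (3) over *linear* families $\psi_a(y)=\vartheta_a^\top y$ that sum to zero within strata. In both designs of Section 2, `regulaTE` uses such a family. Its asymptotic half-length is therefore at least $\chi_{\rm lin}/\sqrt n$.

**Corollary 1.** *Suppose the baseline laws have finite variances. Then $\chi^*\le\chi_{\rm lin}$, with equality if they are Gaussian. In the two-arm design, the inequality is strict for every nondegenerate non-Gaussian $F$ and every $c>0$, and $\inf_F\chi^*/\chi_{\rm lin}=0$.*

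### 3.3 Feasible implementation

An optimal score need not be monotone, so distant values of $b$ are excluded separately. Let $T^\circ$ be the statistic for the score $\psi_{a_1}=-\psi_{a_0}=\kappa\arctan(\nu^\top y/\kappa)$, with $\kappa=C\sqrt m$. Set

$$
\mathcal I^\circ=\big\{b:|T^\circ(b)|\le2(1+A|\nu|)C/\sqrt\eta\big\}.
$$

Fix scores $\psi^1,\psi^2,\dots$ with $M_0,M_1,M_2\le1$ whose span approximates every smooth compactly supported score in the $C^1$ norm. Let $J=\lceil\log n\rceil$ and $\eta=\alpha/(5J)$. If some arm has a single unit, report $\mathbb R$. Otherwise proceed as follows.

1. Set aside $\lfloor\sqrt{n_a}\rfloor$ units from each arm. On this pilot sample, let $\tilde\beta$ be the root of $T^\circ$, computed with $\kappa=1$.
2. Estimate $\Gamma,B,S$ from the pilot values $Z_i(\tilde\beta)$. Among scores $\sum_{j\le J}\vartheta_j\psi^j$ with $\|\vartheta\|_1\le J$ and estimated $\Gamma$ equal to one, let $\hat\psi$ minimize the estimate of $(c+c_0)B+\delta S$. For two-sided inference, use $\chi(cB,S)$ instead. If no score is feasible, take $\hat\psi=0$.
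3. On the remaining units, report the convex hull of $\mathcal I(\hat\psi,\alpha-\eta,\eta)\cap\mathcal I^\circ$, or its infimum $\hat L_n$ for one-sided inference.

## 4 Efficiency with a fixed bound

Theorem 2 concerns bounds comparable to the standard error, as in the applications of Kwon and Sun (2026). A sensitivity analysis may also entertain much larger bounds. This section holds $C>0$ fixed in the two-arm design and evaluates performance at $P_F$.

**Theorem 3.** *Define $\Omega_n$ in two cases.*

*(a) If $F$ has a unimodal density and infinite variance, let $\Omega_n=\Omega(C\sqrt n,\delta)$. Then*

$$
\Omega_n/\sqrt n\asymp\Big(\mathbb E\min\{Y(0)^2/n,\ C^2\}\Big)^{1/2}.
$$

*(b) If $F$ has finite positive variance, let $\sigma^2=\mathrm{Var}(F)/(\pi_0\pi_1)$ and*

$$
\Omega_n=\sigma z_q+\max_{0\le\mu<\log(1/\alpha)}\left\{\sigma z_{1-\alpha e^\mu}+C\sqrt{\frac{\mu}{\min(\pi_0,\pi_1)}}\right\}.
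$$

*Assume $q>\alpha e^{\mu^*}$, where $\mu^*$ attains the maximum.*

*In each case, every sequence of valid one-sided CIs satisfies*

$$
\liminf_n\sqrt n\,Q_q(L_n,P_F)/\Omega_n\ge1.
$$

*In each case and for every $\epsilon>0$, there is a CI that is valid for every $n$, does not depend on $F$, and has limit superior at most $1+\epsilon$.*

In case (a), the optimal score transforms outcomes only at scale $C\sqrt n$, so the heterogeneity bound determines where to winsorize. If $P(|Y(0)|>y)\asymp y^{-\gamma}$ with $0<\gamma<2$, the optimal excess length has order $n^{-\gamma/4}$. The difference in means has error of order $n^{-(1-1/\gamma)}$. That is slower for every such $\gamma$, and does not vanish when $\gamma\le1$.

In case (b), $\mu$ is the expected number of observations that would reveal a very large effect. None appears with probability about $e^{-\mu}$. With equal arms, $\alpha=0.05$, and $C$ equal to half the outcome standard deviation, the optimal critical value is about 1.71 in place of 1.645.

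## 5 Conclusion

A heterogeneity bound permits reweighting across the outcome distribution as well as across cells. The variational problem (3) gives the combined value of the two, and a randomization test attains it with finite-sample validity. The efficiency results hold the number of arms fixed, and those for a fixed bound are limited to two arms. Extending them to many small strata or continuous covariates remains open.

## Appendix: Proofs of Main Results

Write $\theta_K$ for a smooth odd function with $\theta_K(x)=x$ on $[-K,K]$, $0\le\theta_K'\le1$ and $|\theta_K|\le2K$. Three facts are used repeatedly.

**(F1)** Let $(x_{ij})$ be a $k\times k$ array with zero column sums, and let $\varsigma$ be a uniform permutation. Then $\sum_ix_{i\varsigma(i)}$ has mean zero and variance $v^2=(k-1)^{-1}\sum_{ij}(x_{ij}-\bar x_{i\cdot})^2$ (Hoeffding, 1951). Its Kolmogorov distance from $N(0,v^2)$ is at most a universal constant times $\max|x_{ij}|/v$ (Bolthausen, 1984).

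**(F2)** For variables bounded by $W$, a weighted empirical standard deviation such as $\hat B$ is within $3W/\sqrt m$ in $L^2$ of its population value $B$.

To see this, let $\tilde B^2$ be the empirical second moment about the population mean. It has mean $B^2$ and variance at most $4W^2B^2/m$. Since $|\tilde B-B|\le|\tilde B^2-B^2|/B$, we get $\|\tilde B-B\|_2\le2W/\sqrt m$. Recentering costs at most $W/\sqrt m$. The same argument covers root mean squares.

**(F3)** Suppose that under hypothesis $j\in\{0,1\}$, observations in arm $a$ have density $1+t_jr_{a,n}$ relative to a law that does not depend on $j$. Suppose $t_j=O(n^{-1/2})$, $|t_1-t_0|\le n^{-1/2}$, $\|r_{a,n}\|_\infty=o(\sqrt n)$ and $\sum_a\pi_a\mathbb Er_{a,n}^2\le\delta_0^2$. Then a test of asymptotic size at most $p$ has asymptotic power at most $\Phi(\delta_0-z_{1-p})$. This follows from the quadratic expansion of the log likelihood ratio and the Neyman–Pearson lemma.

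### A.1 Proof of Theorem 1

Evaluate everything at $b=\beta$. Put $\xi_i=\tau_i-\beta\mathbf 1$ and $|u|_a^2=\sum_l\omega_{al}u_l^2$. Then

$$
Z_i=Y_i(0)+D_a\xi_i,\qquad\sum_a\mathbb E_a|\xi|_a^2=H^2,\qquad|D_au|\le A|u|_a,\qquad|w_{al}|\le AM_1.
$$

Let $T_0$ and $T_0^*$ be $T$ and $T^*$ computed from the $Y_i(0)$. Put $R=T-T_0$ and $e=AM_1C/\sqrt m$. Independence across units gives $\mathrm{Var}(R)\le e^2$.

Taylor expansion around $Z_i$ shows that $\mathbb ER$ is within $A^2M_2C^2$ of $\sum_{a,l}\omega_{al}\mathbb E_a[w_{al}(Z)\xi_l]$. Since $\sum_{a,l}\omega_{al}\mathbb E_a\xi_l=0$, the Cauchy–Schwarz inequality gives

$$
|\mathbb ER|\le HB_Z+A^2M_2C^2,\tag{A.1}
$$

where $B_Z$ is the population version of $\hat B$. By (F2), $C\|\hat B-B_Z\|_2\le3e$.

Within a stratum, $T^*-T_0^*$ is a permutation sum with entries

$$
x_{ij}=\big[\psi_{a(i)}(Z_j)-\psi_{a(i)}(Y_j(0))\big]/n_{a(i)}.
$$

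The column sums vanish, and $|x_{ij}|\le AM_1|\xi_j|_{a(j)}/n_{a(i)}$. Single-arm strata contribute nothing. In any other stratum of size $k$, each $n_a\le k-1$. Hence (F1) gives $\mathbb E(T^*-T_0^*)^2\le e^2$.

Consider three events:

- $\ell(T_0+\mathbb ER)\le q^*_{1-\alpha+2\eta}[\ell(T_0^*+\mathbb ER)]$;
- the permutation probability that $|T^*-T_0^*|>e/\eta$ is at most $\eta$;
- $|R-\mathbb ER|+C|\hat B-B_Z|\le4e/\eta$.

The first fails with probability at most $\alpha-2\eta$, because the $Y_i(0)$ are exchangeable within strata and $\mathbb ER$ is a constant. Each of the others fails with probability at most $\eta$, by Markov's inequality.

Let $u$ be the point of $[-C\hat B,C\hat B]$ nearest to $\mathbb ER$. By (A.1), $|u-\mathbb ER|\le C|\hat B-B_Z|+A^2M_2C^2$. Since $\ell$ is 1-Lipschitz, on the three events

$$
\ell(T)\le q^*_{1-\alpha+3\eta}[\ell(T^*+u)]+e/\eta+|u-\mathbb ER|+|R-\mathbb ER|.
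$$

This implies (2). ∎

### A.2 Lower bounds in Theorem 2

Duality yields an infinitesimal least favorable direction. Two lemmas turn it into a model in $\mathcal P_C$ without any regularity of $F$.

For a law $F$ on $\mathbb R^d$ and a matrix $D$, let $\mathcal G(F,D)$ be the set of pairs $(r,v)$ of square-integrable functions such that

$$
\mathbb E_F[r\phi]=\mathbb E_F[\nabla\phi^\top Dv]\quad\text{for all }\phi\in C_c^\infty.
$$

Taking cutoff functions $\phi\to1$ shows that $\mathbb E_Fr=0$.

**Lemma A.1.** *The pairs with bounded $r$ are dense in $\mathcal G(F,D)$.*

*Proof.* Let $\mathcal K$ be the $L^2(F)$ closure of $\{(\phi,-D^\top\nabla\phi):\phi\in C_c^\infty\}$, so that $\mathcal G=\mathcal K^\perp$. Take a function $u$ with $|u|\le K$. The projection of $(u,0)$ on $\mathcal K$ is the limit of every minimizing sequence for

$$
\mathbb E(u-\phi)^2+\mathbb E|D^\top\nabla\phi|^2.
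$$

Replacing $\phi$ by $\theta_K\circ\phi$ does not increase this objective, so the projection has a bounded first component. The projection of $(u,0)$ on $\mathcal G$ therefore has one too.

Suppose $(r,v)\in\mathcal G$ is orthogonal to every pair in $\mathcal G$ with bounded first component. Then $\mathbb E[ru]=0$ for all bounded $u$, so $r=0$. The pair $(0,v)$ is then orthogonal to itself, so $v=0$. ∎

**Lemma A.2.** *Let $(r,v)\in\mathcal G(F,D)$. Let $\rho_0$ and $\rho_1=\rho_0+tr$ be probability densities relative to $F$, both uniformly within $\epsilon<1$ of one. There is a pair $(X,\zeta)$ with*

$$
X\sim\rho_0F,\qquad X+D\zeta\sim\rho_1F,\qquad\mathbb E\zeta=t\,\mathbb E_Fv,\qquad\mathbb E|\zeta|^2\le\frac{t^2\,\mathbb E_F|v|^2}{1-\epsilon}.
$$

*For fixed $(r,v)$, $\|\zeta-tv(X)\|_2=o(t)$ as $t,\epsilon\to0$.*

*Proof.* The superposition principle (Ambrosio, Gigli and Savaré, 2008, Theorem 8.2.1) states the following. Suppose a weakly continuous curve of laws $(\mu_s)_{s\in[0,1]}$ solves $\partial_s\mu_s+\nabla\cdot(V_s\mu_s)=0$ for a Borel field with $\iint|V_s|^2d\mu_s\,ds<\infty$. Then there is a random absolutely continuous path with $X_s\sim\mu_s$ for all $s$ and $\dot X_s=V_s(X_s)$ almost everywhere.

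Put $\rho_s=\rho_0+str$. By the definition of $\mathcal G$, the equation holds for $\mu_s=\rho_sF$ and $V_s=tDv/\rho_s$. Set

$$
X=X_0,\qquad\zeta=t\int_0^1(v/\rho_s)(X_s)\,ds.
$$

Then $X+D\zeta=X_1$. Fubini's theorem gives the mean of $\zeta$, and Jensen's inequality gives the bound on its second moment.

For the last claim, note that $\|X_s-X_0\|_2=O(t)$ and $\rho_s\to1$ uniformly. For any Lipschitz $\tilde v$,

$$
\|v(X_s)-v(X_0)\|_2\le3\|v-\tilde v\|_{L^2(F)}+O(t).
$$

Lipschitz functions are dense in $L^2(F)$, which completes the proof. ∎

**The least favorable direction.** Put $\bar c=c+c_0$ and $\Omega=\Omega(\bar c,\delta)$. If $\Omega=0$, part (a) follows from validity and $q>\alpha$, so assume $\Omega>0$.

By homogeneity, $\Omega\,\Gamma(\psi)\le\bar cB(\psi)+\delta S(\psi)$ for every score. The Hahn–Banach and Riesz theorems give functions $r_a$ and $u_{al}$ with

$$
\Omega\,\Gamma(\psi)=\sum_a\mathbb E[r_a\psi_a]-\langle uw\rangle,
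$$

where $\mathbb Er_a=0$, $\sum_a\pi_a\mathbb Er_a^2\le\delta^2$, $\langle u\rangle=0$ and $\langle u^2\rangle\le\bar c^2$. With $h=\Omega+u$, this reads

$$
\sum_a\mathbb E[r_a\psi_a]=\sum_a\mathbb E[\nabla\psi_a^\top D_ah_a].
$$

Take $\psi_a=-\psi_o=\phi$ for an arm $a$ and its reference arm $o$, with all other components zero. This gives

$$
(r_a-r_o,\ h_a-G_ah_o)\in\mathcal G(F_a,D_a).\tag{A.2}
$$

Fix $0<x<\Omega$. Keep each $h_o$, approximate each $r_o$ by a bounded mean-zero function, approximate each pair in (A.2) using Lemma A.1, and rescale. This produces bounded $r_a$ and functions $h_a$ that satisfy (A.2) and

$$
\langle h\rangle=x,\qquad\langle(h-x)^2\rangle<\bar c^2,\qquad\sum_a\pi_a\mathbb Er_a^2<\delta^2.
$$

**The least favorable models.** For small $|t|$, define $P_t$ as follows. In every arm of a stratum, draw $X\sim(1+tr_o)F_o$ and put

$$
\zeta_o=\frac{t\,h_o(X)}{1+tr_o(X)},\qquad Y(0)=X-D_o\zeta_o.
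$$

In the reference arm, let $\tau=\beta_0\mathbf 1+\zeta_o$. In any other arm, apply Lemma A.2 to the pair (A.2) to obtain $\zeta$, and let $\tau=\beta_0\mathbf 1+\zeta+G_a\zeta_o$.

The baseline law is common within each stratum and converges weakly to $F$ as $t\to0$. The observation $Y-\beta_0D_a\mathbf 1$ has law $(1+tr_a)F_a$. Lemma A.2 gives $\tau=\beta_0\mathbf 1+th_a(X)+o(t)$ in $L^2$, and

$$
\beta(P_t)=\beta_0+tx,\qquad H(P_t)=|t|\,\langle(h-x)^2\rangle^{1/2}+o(t).
$$

**Part (a).** Take $t_0=-c/(\bar c\sqrt n)$ and $t_1=c_0/(\bar c\sqrt n)$. For large $n$, $P_{t_0}\in\mathcal P_C$ and $(P_{t_1})$ is local. If $c_0=0$, then $P_{t_1}=P_F$.

The event $L_n>\beta(P_{t_0})$ has probability at most $\alpha$ under $P_{t_0}$. By (F3), its probability under $P_{t_1}$ is eventually below $q$. Hence $\sqrt n\,Q_q(L_n,P_{t_1})\ge x$ for large $n$. Let $x\uparrow\Omega$.

**Part (c), lower bound.** Repeat the construction with $c_0=0$, any $\delta_0>0$ in place of $\delta$, and $t=\pm n^{-1/2}$. Whenever $|x|<\Omega(c,\delta_0)$, (F3) shows that a valid set contains $\beta_0+x/\sqrt n$ with limiting $P_F$-probability at least $\Phi(z_{1-\alpha}-\delta_0)$.

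Optimize over $\delta_0$ and integrate over $x$. By Fubini's theorem and Fatou's lemma, $\sqrt n$ times the expected length has limit inferior at least

$$
2\,\mathbb E\big[\Omega(c,z_{1-\alpha}-N)\,\mathbf 1\{N<z_{1-\alpha}\}\big].
$$

Finally, (3) gives $\Omega(c,\delta_0)\ge\min\{1,\delta_0/z_{1-\alpha/2}\}\,\Omega(c,z_{1-\alpha/2})$ and $\Omega(c,z_{1-\alpha/2})\ge\chi^*$. ∎

### A.3 Upper bounds in Theorem 2, and Corollary 1

**Lemma A.3.** *The set $\mathcal I^\circ$ covers $\beta$ with probability at least $1-\eta$ on $\mathcal P_C$. If the baseline laws are tight, $\kappa$ is bounded away from zero and $\eta n\to\infty$, then $\sup_{b\in\mathcal I^\circ}|b-\beta|=O_p(C/\sqrt\eta)$.*

*Proof.* For this score, $\|T_0\|_2\le2\kappa/\sqrt m=2C$ and $\|R\|_2\le2A|\nu|C$. Chebyshev's inequality gives coverage.

The derivative of $-T^\circ(b)$ is the mean over arm $a_1$ of $[1+(\nu^\top Z_i(b)/\kappa)^2]^{-1}$, which is positive. With probability tending to one, it is bounded away from zero on $|b-\beta|\le\kappa$, because $Z_i(\beta)/\kappa$ is tight. Since $C/\sqrt\eta=o(\kappa)$, the second claim follows. ∎

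**Lemma A.4.** *Let $P_n\in\mathcal P_{C_n}$. Let $\psi_n$ be nonrandom scores, with $\Gamma_n,B_n,S_n$ computed under the baseline laws of $P_n$. Suppose the quantile level in (2) tends to $p\in(0,1)$ and, for some $\varepsilon_n>0$ and $\Delta_n\ge C_n$,*

$$
\Gamma_n\to1,\qquad C_nB_n+\frac{S_n}{\sqrt n}=O(\varepsilon_n),\qquad\frac{M_1}{\sqrt n}+M_2\Delta_n\to0,
$$

$$
\frac{M_0}n+\frac{M_1\Delta_n}{\sqrt n}+M_2C_n\Delta_n+\mathrm{rem}=o(\varepsilon_n).
$$

*Then, uniformly over $|b-\beta|\le\Delta_n$:*

*(i) $T(b)=T_0+\mathbb ER+(\beta-b)(1+o_p(1))+o_p(\varepsilon_n)$, where $|\mathbb ER|\le H(P_n)B_n+o(\varepsilon_n)$;*

*(ii) the law of $T_0/\varepsilon_n$ is within Lévy distance $o(1)$ of $N(0,S_n^2/(n\varepsilon_n^2))$;*

*(iii) the right side of (2) is the $p$ quantile of $\ell(C_nB_n+S_nN/\sqrt n)$, up to $o_p(\varepsilon_n)$.*

*Proof.* The root mean square of $Z_i(b)-Y_i(0)$ is $O_p(\Delta_n)$, uniformly in $b$. With (F2), this puts $\hat\Gamma(b)$ and $\hat B(b)$ within $O_p(M_2\Delta_n+M_1/\sqrt n)$ of $\Gamma_n$ and $B_n$. Similarly, $B_Z=B_n+O(M_2C_n)$. Since $dT/db=-\hat\Gamma(b)$, part (i) follows from (A.1) and the bound on $\mathrm{Var}(R)$.

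The summands of $T_0$ are $O(M_0/n)=o(\varepsilon_n)$, so Lindeberg's theorem gives (ii).

By (F1), $T^*(b)-T_0^*$ has permutation mean zero and standard deviation $O_p(M_1\Delta_n/\sqrt n)$, uniformly in $b$. By (F1) and (F2), each stratum's contribution to $T_0^*$ has the same standard deviation as its contribution to $T_0$, up to $o_p(\varepsilon_n)$.

Pass to a subsequence on which these standard deviations, divided by $\varepsilon_n$, converge. Strata with a zero limit are negligible, and the others are asymptotically normal by (F1). Strata are permuted independently, so the permutation law of $T^*(b)/\varepsilon_n$ also satisfies (ii), in probability. The limiting laws of $\ell(T^*(b)+u)/\varepsilon_n$ have unique quantiles, which are largest at $u=C_nB_n$. This proves (iii). ∎

Suppose also that $\mathcal I^\circ\subset[\beta-\Delta_n,\beta+\Delta_n]$ with probability tending to one. By (i) and (iii), the one-sided endpoint then obeys

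$$
\beta-\hat L_n\le(C_n+H(P_n))B_n+z_pS_n/\sqrt n-T_0+o_p(\varepsilon_n).
$$

By (ii), for each $x>0$,

$$
\liminf_nP_n\Big(\beta-\hat L_n\le(C_n+H(P_n))B_n+(z_p+z_q)\frac{S_n}{\sqrt n}+x\varepsilon_n\Big)>q.\tag{A.3}
$$

The margin over $q$ depends only on $x$ and the bound on $S_n/(\sqrt n\varepsilon_n)$. Hence (A.3) extends, by conditioning, to scores chosen from an independent pilot sample.

**Parts (b) and (c).** Conditional on the pilot sample, Theorem 1 and Lemma A.3 give validity.

Fix a local sequence. The argument of Lemma A.3 gives $\tilde\beta-\beta=O_p(n^{-1/4})$. The pilot estimates of $\Gamma,B^2,S^2$ are linear or quadratic forms in $\vartheta$. Each has at most $J^2$ coefficients, built from means of uniformly bounded Lipschitz functions. Their errors relative to the baseline laws of $P_n$ are therefore $O_p(J^4n^{-1/4})$, uniformly over $\|\vartheta\|_1\le J$.

Cutting off and mollifying shows that the infima in (3) are unchanged on the span of the $\psi^j$. Any fixed $\psi$ in this span with $\Gamma(\psi)=1$ is feasible with probability tending to one, after division by its estimated $\Gamma$. By weak convergence, its estimated criterion converges to its value under $F$.

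It follows that $\Gamma_n(\hat\psi)\to_p1$ and that the criterion of $\hat\psi$ is at most the infimum plus $o_p(1)$. In particular, $B_n$ and $S_n$ are bounded with probability tending to one.

Apply Lemmas A.3 and A.4 with $\varepsilon_n=n^{-1/2}$, $\Delta_n=n^{-1/3}$ and $p=1-\alpha$. The conditions hold because $M_j\le J$ and $1/\eta=O(J)$. Then (A.3) gives part (b). In the two-sided case, (i) and (iii) put every accepted $b$ within $(\chi^*+o_p(1))/\sqrt n$ of $\beta+T_0+\mathbb ER$, which gives part (c). ∎

**Proof of Corollary 1.** Multiplying a linear family by a common cutoff function and passing to the limit shows $\chi^*\le\chi_{\rm lin}$.

If $F_a$ is Gaussian with covariance $\Sigma_a$, replace $\psi_a$ by $\vartheta_a^\top y$, where $\vartheta_a=\mathbb E\nabla\psi_a$. This preserves $\Gamma$ and the zero sums. By Jensen's inequality it does not increase $B$. It does not increase $S$, because $\mathrm{Cov}(Y,\psi_a)=\Sigma_a\vartheta_a$. Since $\chi$ is nondecreasing in both arguments for $\alpha<1/2$, equality holds.

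In the two-arm design, the only linear choice with $\Gamma=1$ is $\phi(y)=y$. If $F$ is not Gaussian, Stein's characterization of the normal law gives $\varphi\in C_c^\infty$ with $\mathrm{Cov}(Y,\varphi)\ne\mathrm{Var}(Y)\,\mathbb E\varphi'$. Take

$$
\phi(y)=y+t\big(\varphi(y)-y\,\mathbb E\varphi'\big).
$$

Then $\Gamma=1$, $B=O(t)$, and $S$ has a nonzero derivative at $t=0$. Since $\chi(cB,S)=z_{1-\alpha/2}S+O(B^2)$, a small $t$ of the right sign gives a strict improvement, which survives a cutoff.

Finally, let $F=\frac12N(0,1)+\frac12N(0,K^2)$. As $K\to\infty$, $\chi_{\rm lin}\to\infty$, while the normalized arctangent score keeps $\chi^*$ bounded. ∎

### A.4 Proof of Theorem 3(a)

Let $y_0$ be a mode of $F$. Put

$$
c=C\sqrt n,\qquad\bar\delta=\frac{\delta}{\sqrt{\pi_0\pi_1}},\qquad X=\frac{Y(0)-y_0}c,\qquad\lambda^2=\mathbb E\min(X^2,1).
$$

Then $\lambda\to0$, and infinite variance gives $c\lambda\to\infty$. With norms in $L^2$ of the law of $X$, define

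$$
\Lambda(\phi)=\|1-\phi'\|+\bar\delta\|\phi\|,\qquad\Lambda^*=\inf_{\phi(0)=0}\Lambda(\phi).
$$

The next lemma shows that one finite list of transformations is nearly optimal for all unimodal laws at once.

**Lemma A.5.** *For every $X$ with a unimodal density and mode zero, $\Lambda^*\asymp\lambda$. For each small $\epsilon>0$ there is a finite set $\Psi_\epsilon$ of compactly supported $C^2$ functions, not depending on the law of $X$, with $\min_{\Psi_\epsilon}\Lambda\le\Lambda^*+O(\epsilon\lambda)$. The implied constants depend only on $\bar\delta$.*

*Proof.* Unimodality gives

$$
\|f(sX)\|\le s^{-1/2}\|f(X)\|\quad\text{for every }f\text{ and }0<s\le1.\tag{A.4}
$$

Let $\phi(0)=0$ and $g(x)=x-\phi(x)$. Since $g(x)/x=\int_0^1g'(sx)\,ds$, (A.4) gives the Hardy inequality $\|g/X\|\le2\|1-\phi'\|$.

Also, $\min(|x|,1)\le|\phi(x)|+|g(x)/x|$. Hence $\lambda\le\|\phi\|+2\|1-\phi'\|$. Conversely, $\Lambda(\theta_1)\le(1+2\bar\delta)\lambda$. This proves the first claim.

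Now take $\phi$ with $\phi(0)=0$ and $\Lambda(\phi)\le\Lambda^*+\epsilon\lambda$. Each of the following steps increases $\Lambda$ by $O(\epsilon\lambda)$.

*Step 1: make it linear near zero.* Choose a smooth $j$ with values in $[0,1]$ such that $j=0$ on $|x|\le x_\epsilon$, $j=1$ on $|x|\ge\epsilon$, and $|xj'(x)|\le\epsilon$. This is possible for small enough $x_\epsilon>0$. Put $\phi_1=x-jg$. The Hardy inequality gives

$$
\|1-\phi_1'\|\le(1+2\epsilon)\|1-\phi'\|,\qquad\|\phi_1-\phi\|\le2\epsilon\|1-\phi'\|.
$$

*Step 2: bound it.* Put $\phi_2=\theta_{1/\epsilon}\circ\phi_1$. Then $|\phi_2|\le|\phi_1|$. Markov's inequality gives $\|1-\phi_2'\|\le\|1-\phi_1'\|+\epsilon\|\phi_1\|$.

*Step 3: smooth it by dilation.* Let $k$ be a smooth density supported in $[1-\epsilon,1]$, and put

$$
\phi_3(x)=\int\phi_2(sx)\,s^{-1}k(s)\,ds.
$$

By (A.4), $\Lambda(\phi_3)\le(1-\epsilon)^{-3/2}\Lambda(\phi_2)$. We still have $\phi_3(x)=x$ for $|x|\le x_\epsilon$. Substituting $y=sx$ and differentiating the kernel gives $|\phi_3^{(i)}(x)|\le K_\epsilon|x|^{-i}$ for $i=0,1,2$, where $K_\epsilon$ depends only on $\epsilon$.

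*Step 4: cut it off.* Multiply by a smooth cutoff that equals one on $[-R_\epsilon,R_\epsilon]$ and vanishes outside $[-2R_\epsilon,2R_\epsilon]$. This does not increase $|\phi_3|$. It changes the derivative by $O(K_\epsilon/R_\epsilon)$ on an event of probability at most $\lambda^2$. Choose $R_\epsilon\ge\max(1,K_\epsilon/\epsilon)$.

*Step 5: discretize.* The resulting functions share a compact support and a $C^2$ bound, and they equal $x$ on $|x|\le x_\epsilon$. By the Arzelà–Ascoli theorem, this class has a finite $\epsilon x_\epsilon$-net $\Psi_\epsilon$ in $C^1$. Passing to the net costs $O(\epsilon\lambda)$, because $P(|X|>x_\epsilon)\le\lambda^2/x_\epsilon^2$. ∎

**The order of $\Omega_n$.** Rescaling (1) gives

$$
\Omega_n/c=\inf\{\mathrm{sd}(\phi'(X))+\bar\delta\,\mathrm{sd}(\phi(X)):\mathbb E\phi'(X)=1\}.
$$

Normalizing a near minimizer of $\Lambda$ shows $\Omega_n/c\le\Lambda^*/(1-\Lambda^*)$.

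Conversely, take a near minimizer for $\Omega_n/c$, with $\phi(0)=0$. Then $|\phi(X)|\le|X|(1+|g/X|)=o_p(\lambda)$, because $c\lambda\to\infty$. The variables $\phi(X)/\lambda$ have bounded variance and tend to zero in probability, so their means tend to zero. Thus $\|\phi\|=\mathrm{sd}(\phi)+o(\lambda)$, and

$$
\Omega_n=(1+o(1))\,c\Lambda^*\asymp c\lambda.\tag{A.5}
$$

Replacing $y_0$ by zero changes $\lambda$ by $O(1/c)=o(\lambda)$, which gives the stated order.

**Attainment.** Set aside a fraction $\epsilon$ of the controls. Choose $\hat\phi\in\Psi_\epsilon$ to minimize the empirical $\Lambda$ of their values $Y_i/c$. By (F2), sampling error and the omission of $y_0$ change each criterion by $O_p(n^{-1/2})=o_p(\lambda)$.

Let $\psi$ equal $c\hat\phi(y/c)$ in the treated arm and its negative in the control arm. With $\eta=\epsilon$, report the infimum of $\mathcal I(\psi,\alpha-\epsilon,\epsilon)\cap\mathcal I^\circ$ on the remaining units. This is valid by Theorem 1 and Lemma A.3.

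Here $M_0=O(\sqrt n)$, $M_1=O(1)$ and $M_2=O(n^{-1/2})$. Lemmas A.3 and A.4 apply with $\varepsilon_n=\lambda$, $\Delta_n=(c\lambda)^{1/2}$ and $p=1-\alpha+4\epsilon$. By (A.3) and Lemma A.5, eventually $Q_q\le(1+O(\epsilon))\,C\Lambda^*$. Combine this with (A.5) and take $\epsilon$ small.

**Lower bound.** The least favorable density ratio must now be controlled as $c$ grows. Work with norms under $F$. Put $K=\Omega_n^{1/4}\to\infty$ and $M=K^2c/\Omega_n=o(\sqrt n)$. Define the seminorm

$$
\mathcal N(\phi)=\inf\{\bar\delta\|g_1\|_2+M\|g_2\|_1:\ \phi-g_1-g_2\text{ is constant}\},
$$

and let

$$
\Omega_n'=\inf\{c\,\mathrm{sd}(\phi')+\mathcal N(\phi):\mathbb E\phi'=1\}\le\Omega_n.
$$

We first show $\Omega_n'/\Omega_n\to1$. Take $\phi=g_1+g_2$ with $\mathbb E\phi'=1$ and objective at most $\Omega_n'+1$. Put $\tilde\phi=\theta_{Kc}\circ\phi$. Then

$$
\|\tilde\phi\|_2\le\|g_1\|_2+(2Kc\|g_2\|_1)^{1/2}=\|g_1\|_2+o(\Omega_n),
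$$

$$
c\|1-\tilde\phi'\|_2\le c\,\mathrm{sd}(\phi')+\|\tilde\phi\|_2/K=c\,\mathrm{sd}(\phi')+o(\Omega_n).
$$

Since $\Omega_n=o(c)$, the second display also gives $\mathbb E\tilde\phi'\to1$. Normalizing $\tilde\phi$ yields $\Omega_n\le\Omega_n'+o(\Omega_n)$.

Apply the Hahn–Banach theorem as in Section A.2, with $\mathcal N$ in place of $\delta S$. This gives $(r,h)\in\mathcal G(F,1)$ with

$$
\|r\|_2\le\bar\delta,\qquad\|r\|_\infty\le M,\qquad\mathbb Eh=\Omega_n',\qquad\mathrm{sd}(h)\le c.
$$

Fix $s\in(0,1)$ and let $t=-s/\sqrt n$. Apply Lemma A.2 with $\rho_0=1-\pi_1tr$ and $\rho_1=1+\pi_0tr$. Use the first variable it supplies as $Y(0)$, and let $\tau=\beta_0+\zeta$. This model has average effect $\beta_0-s\Omega_n'/\sqrt n$, and

$$
H^2\le(1+o(1))\,s^2(c^2+\Omega_n^2)/n\to s^2C^2.
$$

It therefore lies in $\mathcal P_C$ for large $n$. By (F3), a level-$\alpha$ test of it has asymptotic power at most $\Phi(s\delta-z_{1-\alpha})<q$ against $P_F$. Hence eventually $\sqrt n\,Q_q\ge s\Omega_n'$. Let $s\uparrow1$. ∎

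### A.5 Proof of Theorem 3(b)

Let $\underline n=\min(n_0,n_1)$ and $Y(1)=Y(0)+\tau$.

**Lower bound.** Take $\mu=\mu^*$, $s\in(0,1)$ and $0<\delta_0<z_q+z_{1-\alpha e^\mu}$. The square-root term in the maximization ensures $\mu>0$. Choose a bounded mean-zero $r$ with $\pi_0\pi_1\mathbb E_Fr^2=1$ and $\mathbb E_F[rY]\ge s\sigma$.

With $t=-\delta_0/\sqrt n$, give $Y(0)$ the law $(1-\pi_1tr)F$ and $Y(1)-\beta_0$ the law $(1+\pi_0tr)F$. Under a maximal coupling, $\mathbb E(\tau-\beta_0)^2=O(|t|)$. Call this model $P_n'$.

Modify $P'_n$ as follows. Independently with probability $\mu/\underline n$, lower a unit's effect by $sC\sqrt{\underline n/\mu}$, changing only the potential outcome observed in the smaller arm. The resulting model $P_n''$ has $H\le sC+o(1)$, and

$$
\beta(P_n'')\le\beta_0-s\sigma\delta_0/\sqrt n-sC\sqrt{\mu/\underline n}.
$$

The law of the data under $P_n''$ dominates $(1-\mu/\underline n)^{\underline n}$ times their law under $P_n'$. Validity therefore gives

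$$
P_n'\big(L_n>\beta(P_n'')\big)\le\alpha e^\mu+o(1).
$$

By (F3), this event has limiting $P_F$-probability at most $\Phi(\delta_0-z_{1-\alpha e^\mu})<q$. Letting $s$ and $\delta_0$ increase to their limits proves the lower bound.

**Attainment.** Fix a small $\eta>0$. Put $W=\eta^2\sqrt n$, $\alpha'=\alpha-\eta$ and $\bar\mu=\log(1/\alpha')$. Let $\hat\beta$ be the difference in means and $\hat v$ its plug-in standard error. If $\underline n\le\bar\mu$ or some $|Y_i|>W$, set $L=-\infty$. Otherwise set

$$
L=\hat\beta-\sup_{0\le\mu<\bar\mu}\left\{\hat v\,z_{1-\alpha'e^\mu}+C\sqrt{\frac\mu{\underline n-\mu}}\right\}-\Big(4\bar\mu+\frac7\eta\Big)\frac W{\underline n}.
$$

To prove validity, fix $P\in\mathcal P_C$. Let $E_j=\{|Y(j)|\le W\}$ and $\mu=n_0P(E_0^c)+n_1P(E_1^c)$. All observations lie in $[-W,W]$ with probability at most $e^{-\mu}$. If $\mu\ge\bar\mu$, validity follows at once, so assume $\mu<\bar\mu$.

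The event $E=E_0\cap E_1$ has $P(E^c)\le\mu/\underline n$. By the Cauchy–Schwarz inequality,

$$
\big|\mathbb E[\tau\mid E]-\beta\big|\le C\sqrt{\mu/(\underline n-\mu)}.
$$

The quantity $\beta_W=\mathbb E[Y(1)\mid E_1]-\mathbb E[Y(0)\mid E_0]$ is within $4W\mu/\underline n$ of $\mathbb E[\tau\mid E]$.

Condition on all observations lying in $[-W,W]$. They remain independent, and $\hat\beta$ has mean $\beta_W$ and some standard deviation $v$. A sum of independent mean-zero variables $U_i$ with total variance $v^2$ is within Wasserstein-1 distance $\sum\mathbb E|U_i|^3/v^2$ of $vN$ (Goldstein, 2010). Here this distance is at most $2W/\underline n$. By (F2), $\|\hat v-v\|_2\le5W/\underline n$. There is thus a coupling with

$$
\mathbb E|\hat\beta-\beta_W-\hat vN|\le7W/\underline n.
$$

By Markov's inequality, the conditional probability that $L>\beta$ is at most $\alpha'e^\mu+\eta$. The unconditional probability is at most $e^{-\mu}(\alpha'e^\mu+\eta)\le\alpha$.

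Under $P_F$, finite variance gives $\max_i|Y_i|=o_p(\sqrt n)$, $\sqrt n\,\hat v\to_p\sigma$ and $\sqrt n(\hat\beta-\beta_0)\Rightarrow\sigma N$. Hence $\sqrt n\,Q_q(L,P_F)$ converges to a limit that tends to $\Omega_n$ as $\eta\downarrow0$. ∎
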